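# Fuzzy Histograms with Limited Overlap: The Optimal Rate for Uniform Partitionings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fuzzy histogram has overlap at most $k$ if no point belongs to more than $k$ of its fuzzy sets. We study $d$-variate fuzzy histograms whose fuzzy sets are the translates of one membership function along a sufficiently fine lattice. The membership function may be discontinuous and may depend on the sample size $n$. For $1\le k\le d$ and every density in the Sobolev space $H^2$, the smallest integrated mean squared error is shown to have exact order $n^{-2s/(2s+d)}$, where

$$s=2-\Big(1+d\sum_{j=1}^{k-1}\frac{2^{j-1}}{d-j}\Big)^{-1}.$$

If the membership function must have convex support, the same holds with $s=2d/(2d-k+1)$, which is strictly smaller for $k\ge2$.

**Keywords:** Fuzzy histogram, Uniform partitioning, Density estimation, Geometry of numbers.

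## 1 Introduction

A fuzzy histogram (FH) divides each observation among overlapping fuzzy sets. Waltman, Kaymak, and van den Berg [13] analyzed univariate FHs on uniform partitionings, in which all fuzzy sets are translates of one membership function (mf). They found that the integrated mean squared error (IMSE) has order $n^{-4/5}$ if the translates reproduce linear functions, and order $n^{-2/3}$ otherwise. The better rate is cheap, because the triangular mf puts each observation in only two sets.

In $d$ dimensions, a product of triangular mfs needs $2^d$ sets per observation, and interpolation on simplices needs $d+1$ [14]. Fewer sets cannot reproduce linear functions. We ask what a uniform partitioning can achieve when only $k\le d$ sets per observation are allowed.

We determine the optimal order of the IMSE for all $d$ and $k$ and for each density in $H^2$, over all sufficiently fine lattices and all mfs, which may vary with $n$. In the plane, for example, one, two, and three sets per observation give $n^{-1/2}$, $n^{-5/8}$, and $n^{-2/3}$. Two convex fuzzy sets per observation give only $n^{-4/7}$.

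Besides [13], the closest statistical work concerns univariate fuzzy partitions [7] and binned or interpolated estimators [5, 6, 11]. Unbiased random rounding to $d+1$ points is the subject of dual quantization [9]. We know of no published optimal rate for $1<k\le d$. Our construction enlarges a rational subspace one dimension at a time, an idea due to Schmidt [10], and its first step is approximation by multidimensional Farey points [8]. The quantity to be controlled here is the variance of a rounding, rather than the height of a subspace.

Section 2 defines the estimators. Section 3 states and proves the results, and Section 4 compares the rates.

## 2 Multivariate Fuzzy Histograms

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. By a mf we mean a Borel function $\mu:\mathbb R^d\to[0,1]$ such that

$$\sum_{i\in\mathbb Z^d}\mu(x-i)=1\quad\forall x\in\mathbb R^d.\tag{1}$$

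An invertible smoothing matrix $H$ gives the uniform partitioning $\mu_i(x)=\mu(H^{-1}x-i)$. Put $h=|\det H|^{1/d}$, so that $\int\mu_i=h^d$. The FH is

$$\hat f(x)=\frac1n\sum_{j=1}^nK(x,X_j),\qquad K(x,y)=h^{-d}\sum_i\mu_i(x)\mu_i(y).\tag{2}$$

The *overlap* of $\mu$ is the largest number of nonzero terms in (1). It bounds the number of counts that an observation changes and the number that an evaluation of $\hat f$ uses. The *support* of $\mu$ is the set $\{\mu>0\}$. A convex fuzzy set has convex support.

Let $Q=[-\frac12,\frac12)^d$. The quantity that decides the rate in [13] becomes

$$\alpha=\int_Q\Big|\sum_i(x-i)\mu(x-i)\Big|^2dx.$$

Overlap $k\le d$ forces $\alpha>0$, since the convex combinations of $k$ lattice points form a null set. We will make $\alpha$ small at the expense of the spread of $\mu$.

In [13], $\mu$ is also required to have mean zero. Our lower bounds do not need this. The mfs that we construct can be centered by a translation, which does not affect our upper bounds.

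## 3 Statistical Analysis

The IMSE, $\mathrm E\int(\hat f-f)^2$, is the sum of the integrated squared bias (ISB) and the integrated variance (IV). We assume that $f\in H^2$, meaning that $f$ and its weak derivatives up to order two are square integrable. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $d$, $k$, and $f$. Define

$$\nu_1=1,\qquad \nu_{j+1}=\nu_j+\frac{2^{j-1}d}{d-j}\quad(1\le j<d),\qquad \nu_{d+1}=\infty.\tag{3}$$

**Theorem 1** *Let $1\le k\le d+1$, let $f\in H^2$ be a density, and let $\rho_0>0$ be sufficiently small, depending on $d$, $k$, and $f$. Let $\mathrm{IMSE}^*$ be the infimum of the IMSE over all mfs with overlap at most $k$ and all $H$ with $\|H\|\le\rho_0$. Then, as $n\to\infty$,*

$$\mathrm{IMSE}^*\asymp n^{-2s/(2s+d)},\qquad s=2-\frac1{\nu_k}.\tag{4}$$

*This order is attained with $H=n^{-1/(2s+d)}I$ and with mfs of bounded support that depend on $n$ but not on $f$.*

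**Theorem 2** *If the infimum in Theorem 1 is restricted to mfs with convex support, then*

$$\mathrm{IMSE}^*\asymp n^{-2s/(2s+d)},\qquad s=\frac{2d}{2d-k+1}.\tag{5}$$

Paragraphs 3.1 and 3.2 solve a rounding problem on lattices. Paragraphs 3.3 and 3.4 bound the ISB and the IV, and Paragraph 3.5 completes both proofs.

### 3.1 Rounding to $k$ Lattice Points: Lower Bound

For a lattice $\Lambda$, let $\mathcal A_\Lambda(T,\delta)$ be the set of $y\in\mathbb R^d$ for which there are $v_1,\dots,v_{k-1}\in\Lambda$ and $t_1,\dots,t_{k-1}\ge0$ with

$$\sum_jt_j\le1,\qquad\sum_jt_j|v_j|^2\le T,\qquad\Big|y-\sum_jt_jv_j\Big|\le\delta.\tag{6}$$

We think of $y$ as having membership $t_j$ at $v_j$ and its remaining membership at the origin.

**Proposition 1** *Let $k\le d$. Let $\Lambda$ have covolume 1 and contain $d$ linearly independent vectors of length at most $\sqrt T$. If $\operatorname{vol}\mathcal A_\Lambda(T,\delta)\ge\frac12$, then $\delta\gtrsim T^{1-\nu_k}$.*

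*Proof.* Hadamard's inequality gives $T\ge1$. Put $N_j=a_jT^{\nu_j}$, with constants $1\le a_1\le\dots\le a_k$ to be chosen. We assume $\delta\le T/N_k$ and show that the volume is less than $\frac12$.

Order the vectors in (6) by increasing length. Let $j\in\{0,\dots,k-1\}$ be maximal such that $|v_i|\le N_i$ for all $i\le j$. For $l>j$ we have $t_l|v_l|\le T/|v_l|\le T/N_{j+1}$. Hence

$$\Big|y-\sum_{i\le j}t_iv_i\Big|\le\frac{kT}{N_{j+1}}.\tag{7}$$

For $i\le j$, let $M_i$ be the least of the numbers $\sqrt T,2\sqrt T,4\sqrt T,\dots$ that is at least $|v_i|$. Then

$$M_1\le\dots\le M_j,\qquad M_i\le2N_i,\qquad t_i|v_i|\le 2T/M_i.\tag{8}$$

Starting from $F_0=\{0\}$, let $F_i$ be spanned by $F_{i-1}$ and $v_i$. If $v_i\in F_{i-1}$, use instead a lattice vector outside $F_{i-1}$ of length at most $\sqrt T$. In either case $\dim F_i=i$ and $v_i\in F_i$.

We count the possible flags $F_1\subset\dots\subset F_j$ for fixed $M_1,\dots,M_j$. The lattice $\Lambda\cap F_{i-1}$ has covolume at most $M_1\cdots M_{i-1}$. The projection of $\Lambda$ onto $F_{i-1}^\perp$ is therefore a lattice of covolume at least $(M_1\cdots M_{i-1})^{-1}$. Its Voronoi cell has radius $\lesssim\sqrt T\le M_i$. By comparing volumes, it has

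$$\lesssim M_i^{d-i+1}M_1\cdots M_{i-1}\tag{9}$$

points of length at most $M_i$. Given $F_{i-1}$, one of these points determines $F_i$. So there are $\lesssim\prod_{i\le j}M_i^{d+j+1-2i}$ flags.

Fix a flag and an orthonormal basis whose first $i$ vectors span $F_i$ for each $i\le j$. By (7) and (8), coordinate $i$ of $y$ is $O(T/M_i)$ for $i\le j$, and the other coordinates are $O(T/N_{j+1})$. We sum the volumes of these boxes over the flags and over the $M_i$. The latter sums are geometric, because $d+j-2i\ge1$. The points $y$ with index $j$ are thus covered by a set of volume

$$\lesssim T^dN_{j+1}^{-(d-j)}\prod_{i\le j}N_i^{d+j-2i}.\tag{10}$$

The exponent of $T$ in (10) is

$$E_j=d-(d-j)\nu_{j+1}+\sum_{i\le j}(d+j-2i)\nu_i.$$

Induction in (3) gives $\nu_1+\dots+\nu_{j-1}+(d-j+1)\nu_j=2^{j-1}d$. It follows that

$$E_j-E_{j-1}=2^{j-1}d-(d-j)(\nu_{j+1}-\nu_j)=0.$$

Since $E_0=0$, the expression in (10) equals $a_{j+1}^{-(d-j)}\prod_{i\le j}a_i^{d+j-2i}$. Choosing $a_1,\dots,a_k$ successively large makes each of the $k$ volumes less than $1/(2k)$. ∎

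### 3.2 Rounding to $k$ Lattice Points: Construction

For $y\in Q$, define the cost

$$c_h(y)=\inf\Big\{\sum_jt_j|v_j|^2+\frac1h\Big|y-\sum_jt_jv_j\Big|\Big\},\tag{11}$$

where the infimum is over $v_1,\dots,v_{k-1}\in\mathbb Z^d$ and $t_j\ge0$ with $\sum t_j\le1$. Taking all $t_j=0$ shows that $c_h\le\sqrt d/h$.

**Proposition 2** *For $1\le k\le d+1$ and small $h$, we have $\int_Qc_h(y)^2\,dy\lesssim h^{-2/\nu_k}$.*

The proof uses two published facts. Let $\Gamma$ be a random lattice of covolume $w$ in dimension $r\ge2$, drawn from the $\mathrm{SL}_r(\mathbb R)$-invariant probability measure. Let $\pi_v$ denote orthogonal projection onto $v^\perp$.

* **(F1)** The probability that $\Gamma$ misses a given measurable set of volume $V$ is at most $C_rw/V$ (Athreya and Margulis [1]).
* **(F2)** For measurable $\varphi\ge0$,
$$\mathrm E\sum_{v\in\Gamma\text{ primitive}}\varphi(v,\pi_v\Gamma)=\frac1{\zeta(r)w}\int\mathrm E\,\varphi(v,\Gamma_v)\,dv,$$
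where $\Gamma_v$ is a random lattice of covolume $w/|v|$ in $v^\perp$. This is the unfolding identity behind Siegel's mean value theorem [12].

*Proof of Proposition 2.* For $k=1$, use $c_h\le\sqrt d/h$. For $k=d+1$, each $y\in Q$ is a convex combination of $0$ and $d$ points of $\{-1,0,1\}^d$, so $c_h\le d$. Now let $2\le k\le d$ and write $\nu=\nu_k$.

*Step 1: Scales.* Let $T$ be large and $1\le P\le T^2$. For $1\le j<k$ put

$$\phi_j=\big(T^dP^{-(j+1)/2}\big)^{-2^{j-1}/(d-j)},\qquad N_1=T,\qquad N_{j+1}=N_j/\phi_j.$$

Since $j+1\le d$, we have $\phi_j\le1$, and (3) gives

$$N_k\ge T\big(TP^{-1/2}\big)^{\nu-1}.\tag{12}$$

Let $w_j=(N_1\cdots N_{j-1})^{-1}$ and $D_j=N_j^{d-j+1}/w_j$. Then $D_1=T^d$ and $D_{j+1}=D_j\phi_j^{-(d-j)}$. By induction,

$$D_j=\big(T^dP^{-(j-1)/2}\big)^{2^{j-1}}.\tag{13}$$

For $y\ne0$ in a Euclidean space of dimension $d-j+1$, let $\mathcal C_j(y)$ be the set of nonzero vectors of length at most $N_j$ whose angle with $y$ is at most $\phi_j$. Its volume is

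$$V_j\asymp N_j^{d-j+1}\phi_j^{d-j}=w_jP^{2^{j-1}}.\tag{14}$$

*Step 2: Search in a random lattice.* Consider pairs $(\Gamma,y)$ consisting of a lattice and a vector in dimension $d-j+1$. Call such a pair *$j$-good* if $j=k$, or $y=0$, or there is a primitive $v\in\Gamma\cap\mathcal C_j(y)$ for which $(\pi_v\Gamma,\pi_vy)$ is $(j+1)$-good.

Let $q_j(w)$ be the probability that $(\Gamma,y)$ is not $j$-good when $\Gamma$ is random of covolume $w$. Goodness depends only on the direction of $y$, so by rotation invariance $q_j(w)$ is the same for all $y\ne0$.

If $\Gamma$ meets $\mathcal C_j(y)$, it does so in a primitive vector. Thus (F1) and (F2) give

$$q_j(w)\lesssim\frac w{V_j}+\frac1w\int_{\mathcal C_j(y)}q_{j+1}(w/|v|)\,dv,\qquad q_k=0.\tag{15}$$

We show by downward induction on $j<k$ that

$$q_j(w)\lesssim\frac w{w_j}P^{-2^{j-1}}\quad\text{for }w\ge w_j.\tag{16}$$

The first term of (15) satisfies this bound by (14). The second vanishes for $j=k-1$. For smaller $j$, we have $w/|v|\ge w_{j+1}$ on $\mathcal C_j(y)$, and $\int_{\mathcal C_j(y)}|v|^{-1}dv\le2V_j/N_j$. The second term is then

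$$\lesssim\frac{V_j}{N_jw_{j+1}}P^{-2^j}=\frac{V_j}{w_j}P^{-2^j}\asymp P^{-2^{j-1}}.$$

This proves (16). In particular, $q_1(1)\lesssim1/P$.

*Step 3: Weights.* Suppose that $(\Lambda,y)$ is 1-good and $|y|\le\sqrt d$. The definition yields orthogonal vectors $u_1,\dots,u_m$, with $m\le k-1$, and residuals $y_1=y$, $y_{j+1}=\pi_{u_j}y_j$. Here $u_j$ lies in the projection of $\Lambda$ orthogonal to $u_1,\dots,u_{j-1}$. Either $m=k-1$ or $y_{m+1}=0$. Since $|y_{j+1}|\le\phi_j|y_j|$, we have $|y_j|\le\sqrt d\,T/N_j$.

Multiply each $u_j$ by a positive integer so that $N_j/2\le|u_j|\le N_j$. Then

$$y=\sum_j\lambda_ju_j+y_{m+1},\qquad|\lambda_j|\lesssim T/N_j^2.$$

Lift $u_j$ to $v_j\in\Lambda$, and subtract integer multiples of $v_{j-1},\dots,v_1$, as in nearest plane rounding [2]. This gives

$$v_j=u_j+\sum_{i<j}\theta_{ji}u_i,\qquad|\theta_{ji}|\le\tfrac12.$$

The $N_j$ are nondecreasing, so $|v_j|\lesssim N_j$.

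Write $\sum\lambda_ju_j=\sum t_jv_j$. Then $\lambda_i=t_i+\sum_{j>i}\theta_{ji}t_j$, and back substitution gives $|t_j|\lesssim T/N_j^2$. Hence $\sum|t_j||v_j|^2\lesssim T$. Also $\sum|t_j|\lesssim1/T$, so this sum is at most 1 for large $T$. Changing the signs of $t_j$ and $v_j$ where necessary, we obtain $y\in\mathcal A_\Lambda(CT,CT/N_k)$ for a constant $C$.

*Step 4: The integer lattice.* Let $B_\Lambda$ be the set of $y$ with $|y|\le\sqrt d$ that lie outside $\mathcal A_\Lambda(CT,CT/N_k)$. Steps 2 and 3 give $\mathrm E\operatorname{vol}B_\Lambda\lesssim1/P$ for a random $\Lambda$ of covolume 1. Put

$$B=Q\setminus\mathcal A_{\mathbb Z^d}(4CT,2CT/N_k).$$

If $g\in\mathrm{SL}_d(\mathbb R)$ and $\|g\|,\|g^{-1}\|<2$, then $gB\subset B_{g\mathbb Z^d}$. The lattices $g\mathbb Z^d$ of this kind have a positive probability that depends only on $d$. Therefore $\operatorname{vol}B\lesssim1/P$.

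*Step 5: Integration.* Let $T_0=h^{-1/\nu}$. For $1\le R\le T_0^{\nu-1}$, take

$$T=RT_0,\qquad P=R^{2\nu/(\nu-1)}.$$

Then $P\le T^2$, and (12) gives $N_k\ge(T/R)^\nu=1/h$. By Step 4 there is a constant $C'\ge\sqrt d$ such that

$$\operatorname{vol}\{y\in Q:c_h(y)>C'RT_0\}\lesssim R^{-2\nu/(\nu-1)}.$$

For $R>T_0^{\nu-1}$ this set is empty, because $c_h\le\sqrt d/h$. Since $2\nu/(\nu-1)>2$, integration over $R$ gives $\int_Qc_h^2\lesssim T_0^2$. ∎

### 3.3 Integrated Squared Bias

Let $\Lambda=H\mathbb Z^d$, and let $1/\rho$ be the length of a shortest nonzero vector $z^*$ of the dual lattice $\Lambda^*$. Both $\rho$ and $h$ are at most $\|H\|$, which we take to be at most 1. By the transference theorem [3], $\Lambda$ has $d$ independent vectors of length at most $d\rho$. In particular, $h\le d\rho$. We write $\langle\cdot\rangle$ for the average over $x\in\mathbb R^d/\Lambda$.

Let $Y_x$ take the value $x-Hi$ with probability $\mu_i(x)$. Its law is $\Lambda$-periodic in $x$, and the average of these laws has density $h^{-d}\mu_0$. Let $Y$ be an independent variable with this density. Then (2) gives

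$$\mathrm E\hat f(x)=\mathcal Kf(x)=\mathrm Ef(x+Y-Y_x),$$

where $\mathcal K$ is the integral operator with kernel $K$. This kernel is symmetric and nonnegative with $\int K(x,y)\,dy=1$, so $\mathcal K$ is a contraction of $L^2$. Put $\psi_x(\xi)=\mathrm Ee^{\mathrm i\xi\cdot(Y-Y_x)}$.

As in [4], we separate the low frequencies. Let $\mathcal F$ be the Fourier transform, and define $f_1$ by restricting $\mathcal Ff$ to the ball $|\xi|<\pi/\rho$. Since $f\in H^2$, we have $\|f-f_1\|_2=o(\rho^2)$ as $\rho\to0$. The translates of the ball by $2\pi\Lambda^*$ are disjoint. Parseval's identity for Fourier series therefore gives, for each $x$,

$$h^d\sum_{z\in\Lambda}|(f_1-\mathcal Kf_1)(x+z)|^2=(2\pi)^{-d}\int|\mathcal Ff_1|^2|1-\psi_x|^2\,d\xi.$$

Averaging over $x$, we obtain, uniformly in $\mu$,

$$\mathrm{ISB}^{1/2}=\Big((2\pi)^{-d}\int_{|\xi|<\pi/\rho}|\mathcal Ff|^2\big\langle|1-\psi_x|^2\big\rangle\,d\xi\Big)^{1/2}+o(\rho^2).\tag{17}$$

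A translation of $\mu$ only shifts the index of $\psi_x$, so it leaves this integral unchanged.

**Upper bounds.** Let $\sigma(x)=|\mathrm EY_x|+\mathrm E|Y_x|^2$. Taylor's formula gives

$$|1-\psi_x(\xi)|\lesssim(|\xi|+|\xi|^2)\big(\sigma(x)+\langle\sigma\rangle\big).$$

With (17), this yields

$$\mathrm{ISB}\lesssim\langle\sigma^2\rangle+\rho^4.\tag{18}$$

For Theorem 1, take $H=hI$. Deleting a term with $|v_j|>1/h$ does not increase the expression in (11). After also rounding the $t_j$ down to a fine grid, we are left with a finite list of choices. For each $y\in Q$, take the first choice that costs at most $c_h(y)+1$.

Give weight $t_j$ to $v_j$ and weight $1-\sum t_j$ to $0$, and let $\mu(y-i)$ be the total weight of $i$. This defines a mf with bounded support and overlap at most $k$. It satisfies $\sigma(hy)\lesssim h^2(c_h(y)+1)$. Proposition 2 and (18) give

$$\mathrm{ISB}\lesssim h^{4-2/\nu_k}=h^{2s}.$$

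For Theorem 2, take

$$\mu(x)=\big(1-\max(0,x_1,\dots,x_{k-1})+\min(0,x_1,\dots,x_{k-1})\big)_+\prod_{j=k}^d\mathbf 1_{[-1/2,1/2)}(x_j).$$

The first factor is the basis function for linear interpolation on the standard triangulation of $\mathbb R^{k-1}$ [14]. So $\mu$ is a convex fuzzy set with overlap $k$, and it reproduces linear functions of the first $k-1$ coordinates.

Let $H$ be diagonal, with its first $k-1$ entries equal to $\sqrt\varepsilon$ and the others equal to $\varepsilon$. Then $\sigma\lesssim\varepsilon$ and $\rho^2\le\varepsilon$. Moreover $\varepsilon=h^s$ with $s$ as in (5). Again $\mathrm{ISB}\lesssim h^{2s}$.

**Reduction of the lower bounds.** Let $\mu$ be any mf with overlap at most $k$. Since $\mathcal Ff$ is continuous and $\mathcal Ff(0)=1$, there is $\xi_0\in(0,1]$ such that $|\mathcal Ff|\ge\frac12$ for $|\xi|\le\xi_0$. Define $b\ge0$ by

$$b^2=\int_{|\xi|\le\xi_0}\big\langle|1-\psi_x(\xi)|^2\big\rangle\,d\xi.$$

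If $Y'$ is an independent copy of $Y$, then $\langle1-\psi_x(\xi)\rangle=\mathrm E[1-\cos(\xi\cdot(Y-Y'))]$. Integrating over $|\xi|\le\xi_0$ and applying the Cauchy–Schwarz inequality gives $\mathrm E\min(|Y-Y'|^2,1)\lesssim b$. By fixing a suitable value of $Y'$ and translating $\mu$, which does not change $b$, we may assume that

$$\langle\tau\rangle=\mathrm E\min(|Y|^2,1)\lesssim b,\qquad\text{where }\tau(x)=\mathrm E\min(|Y_x|^2,1).\tag{19}$$

By (1), $Y$ is uniform modulo $\Lambda$. Hence

$$1=\mathrm E[1-\cos(2\pi z^*\cdot Y)]\le2\pi^2\rho^{-2}\langle\tau\rangle,$$

and so

$$b\gtrsim\rho^2\gtrsim h^2.\tag{20}$$

For small $\rho_0$, the remainder in (17) can now be absorbed, which gives $\mathrm{ISB}\gtrsim b^2$. It remains to prove $b\gtrsim h^s$. For $k=d+1$ this is (20). Let $k\le d$. We may assume that $b$ is below a small constant, since otherwise the claim is trivial.

Put $e(x)=\mathrm E[Y_x\mathbf 1_{|Y_x|\le1}]$ and $\bar e=\langle e\rangle$. Since $|e|^2\le\tau\le1$, Taylor's formula gives, for $|\xi|\le1$,

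$$\psi_x(\xi)=1+\mathrm i\xi\cdot(\bar e-e(x))+O\big(\tau(x)+\langle\tau\rangle\big).$$

Integration over $|\xi|\le\xi_0$ shows that $\langle|e-\bar e|\rangle\lesssim b$. By Markov's inequality, $\tau(x)+|e(x)-\bar e|\lesssim b$ on a periodic set $G$ that fills at least half of each lattice cell.

For $x\in G$, the event $|Y_x|\le1$ has probability $1-O(b)$. Let $Z$ have the law of $x-Y_x$ conditional on this event. Then $Z$ takes at most $k$ values, each of the form $Hi$ with $\mu_i(x)>0$, and

$$|x-\bar e-\mathrm EZ|\lesssim b,\qquad\mathrm E|Z-\mathrm EZ|^2\lesssim b.\tag{21}$$

**Lower bound for Theorem 1.** Let $z$ be the most probable value of $Z$. Write the other values as $z+v_j$, with probabilities $t_j$. The variance is half the expected squared distance between two independent copies of $Z$, and $z$ has probability at least $1/k$. Thus

$$\sum_jt_j|v_j|^2\le k\,\mathrm E|Z-\mathrm EZ|^2.$$

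Put $T=Cb/h^2$ with a large constant $C$. Then (21) implies

$$h^{-1}(G-\bar e)\subset h^{-1}\Lambda+\mathcal A_{h^{-1}\Lambda}(T,hT).$$

Hence $\mathcal A_{h^{-1}\Lambda}(T,hT)$ has volume at least $\frac12$. By (20) we also have $d\rho/h\le\sqrt T$, so Proposition 1 applies. It gives $hT\gtrsim T^{1-\nu_k}$, that is, $b\gtrsim h^{2-1/\nu_k}$.

**Lower bound for Theorem 2.** Suppose that $S=\{\mu_0>0\}$ is convex. Its lattice translates cover each point between 1 and $k$ times, so $h^d\le\operatorname{vol}S\le kh^d$. Thus $S$ has a finite diameter $\Delta$.

A section of $S$ perpendicular to a diameter has area at most $d\operatorname{vol}(S)/\Delta$, as one sees by joining it to the ends of that diameter. The density of $Y$ is at most $h^{-d}$. It follows that $\mathrm P(|Y|\le\Delta/(4dk))\le\frac12$. Since $b$ is small, (19) gives $\Delta^2\lesssim b$.

Choose a measurable fundamental domain $\Omega\subset S$ for $\Lambda$. For $x\in G\cap\Omega$, the values of $Z$ lie in $\Lambda\cap(S-S)$. This set has $O(1)$ points. Indeed, the corresponding translates of $\Omega$ are disjoint subsets of $2S-S$, whose volume is $O(\operatorname{vol}S)$ by convexity.

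By (21), $G\cap\Omega$ is therefore within distance $O(b)$ of a union of $O(1)$ affine subspaces of dimension $k-1$. Consequently

$$h^d/2\le\operatorname{vol}(G\cap\Omega)\lesssim\Delta^{k-1}b^{d-k+1}\lesssim b^{(2d-k+1)/2}.$$

This is $b\gtrsim h^s$ with $s$ as in (5).

### 3.4 Integrated Variance

From (2),

$$n\,\mathrm{IV}=\int f(y)\int K(x,y)^2\,dx\,dy-\|\mathcal Kf\|_2^2.$$

The inner integral is at most $h^{-d}$, because $K\le h^{-d}$. Overlap at most $k$ implies $\sum_i\mu_i^2\ge1/k$, and hence $\int\mu_i^2\ge h^d/k$. Dropping the nonnegative cross terms gives

$$\int K(x,y)^2\,dx\ge h^{-2d}\sum_i\mu_i(y)^2\int\mu_i^2\ge\frac1{k^2h^d}.$$

Since $\|\mathcal Kf\|_2\le\|f\|_2$, we conclude for small $\rho_0$ that

$$\mathrm{IV}\asymp\frac1{nh^d}.\tag{22}$$

### 3.5 Optimal Integrated Mean Squared Error

Consider either theorem, with its value of $s$. By Paragraph 3.3 and (22), every admissible FH satisfies

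$$\mathrm{IMSE}\gtrsim h^{2s}+\frac1{nh^d}\ge n^{-2s/(2s+d)}.$$

The FHs constructed in Paragraph 3.3 satisfy $\mathrm{IMSE}\lesssim h^{2s}+1/(nh^d)$. For $h=n^{-1/(2s+d)}$ and large $n$, they are admissible and attain the order of the lower bound. This proves Theorems 1 and 2. ∎

### 3.6 An Explicit Membership Function

The optimal mf involves a lattice search. Much of its advantage can be obtained with $O(kd)$ arithmetic and rounding operations per observation.

Let $T=h^{-2^{1-k}}\ge2$ and $t_j=T^{1-2^j}$ for $j\ge0$. Starting from $y_1=y\in Q$, let $v_j$ be an integer vector nearest to $y_j/t_j$, and put $y_{j+1}=y_j-t_jv_j$. Then $\sum_{j\ge1}t_j\le1$ and $|y_{j+1}|_\infty\le t_j/2$. It follows that

$$t_j|v_j|^2\le d\,t_{j-1}^2/t_j=dT,\qquad |y_k|/h\le\sqrt d\,T.$$

So the expression in (11) is $O(T)$. By (18) and (22), the resulting FH has IMSE $O(n^{-2s/(2s+d)})$ with $s=2-2^{1-k}$ and $h=n^{-1/(2s+d)}$. For fixed $k$, this $s$ is the limit of the optimal value in (4) as $d\to\infty$.

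## 4 Discussion

Table 1 compares the rates with those of a crisp histogram and of a kernel density estimator (KDE) with a nonnegative kernel [11].

**Table 1:** The exponent $a$ in $\mathrm{IMSE}^*\asymp n^{-a}$.

| $d$ | $k$ | Crisp | FH, convex support | FH, any mf | KDE |
|---|---|---|---|---|---|
| 2 | 2 | 1/2 | 4/7 | 5/8 | 2/3 |
| 3 | 2 | 2/5 | 4/9 | 16/31 | 4/7 |
| 3 | 3 | 2/5 | 1/2 | 64/115 | 4/7 |
| 10 | 2 | 0.167 | 0.174 | 0.234 | 0.286 |
| 10 | 4 | 0.167 | 0.190 | 0.276 | 0.286 |

With convex fuzzy sets, an additional unit of overlap removes the first-order bias in one more direction. With general fuzzy sets, it at least halves the gap $2-s$. In ten dimensions, convex sets need overlap 8 to match what general sets achieve with overlap 2. The gain comes from giving each observation very small memberships in distant sets, chosen to cancel most of its rounding error.

The exponent in (4) reflects the arithmetic of a uniform partitioning. Lattice vectors that differ by an element of $F_{i-1}$ give the same subspace $F_i$, which is why (9) can be far smaller than $M_i^d$. A count that ignored these coincidences would replace $\nu_k$ by $\prod_{j=1}^{k-1}(2d-j)/(d-j)$. For $d=k=3$ this is 10, whereas the true value is $17/2$. With the coincidences taken into account, the number of available subspaces is squared at each step, as (13) shows for $P=1$. Our lower bound accordingly makes no claim about non-uniform partitions.

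The results concern orders of magnitude for fixed $d$. We have not determined the constants or the time needed to evaluate the optimal mf. That mf is discontinuous for $k\le d$, and this cannot be avoided with bounded support: by Lebesgue's covering theorem, a continuous mf with bounded support has overlap at least $d+1$. Finally, Proposition 2 allows a large bias on a small set of points, so the optimal rate for the largest pointwise error remains open.
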